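\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,url}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\renewcommand{\L}{\mathscr L}
\renewcommand{\H}{\mathcal H^1}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Estimation of a curve and of its length\\ under small or partly small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g:[0,1]\to\R^d$ be an unknown Lipschitz curve, observed through
$$X_i^n=g(U_i^n)+\e_i^n,\quad i=1,\dots,n,$$
with independent hidden design points $U_i^n$. Delattre and Fischer proved that the image of $g$ can be estimated consistently in Hausdorff distance when the noise tends to 0, given an upper bound on the length and a lower bound on the design density.

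For i.i.d.\ errors independent of the design, we show that neither bound is needed, that the length is recovered too, and that the noise need not tend to 0. It suffices that more than half of the mass of the unknown error distribution concentrates at 0, or any known positive fraction if the rest is a fixed distribution without atoms. This requires a positive design density and a condition on the shape, met by all polynomial and trigonometric curves that are not straight. The proof rests on a factorization theorem for measures carried by curves.

For arbitrary small errors, we strengthen consistency to the minimax rate, with an estimator that adapts to the noise. We also prove that, for such errors, neither bound can be dispensed with and the length cannot be estimated.
\end{abstract}

\section{Introduction}

\subsection{Preliminary picture of the results}

The data are $n$ points of $\R^d$ of the form
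\begin{equation}\label{eq:mod}
X_i^n=g(U_i^n)+\e_i^n,\quad i=1,\dots,n,
\end{equation}
and the target is the image $\Gamma$ of the curve $g$. In Theorem 3.1 of Delattre and Fischer \cite{DF}, $g$ has constant speed, its length satisfies $\L(g)=\H(\Gamma)\le\Lambda$, the $U_i^n$ are independent with distributions at least $c$ times the Lebesgue measure, and $\frac1n\sum_iV(|\e_i^n|)\to0$ in probability for a distortion function $V$. An empirical principal curve, with a length selected using $c$, $\Lambda$ and $V$, then converges to $\Gamma$ in probability. That theorem gives no rate and does not identify the length. Its authors regard the bound $\Lambda$ as technical.

We show that what can be added depends on whether the errors are independent of the design.

\emph{Independent errors} (Theorem \ref{theo:main}). Under conditions on the shape and on the design that involve no constants, we estimate both $\Gamma$ and its length, almost surely, without $c$, $\Lambda$ or $V$. A fixed proportion of the errors may remain large, and their distribution is unknown.

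\emph{Arbitrary errors} (Theorem \ref{theo:rate}). Under weaker assumptions than those of \cite{DF}, we obtain a finite-sample bound that is minimax up to a numerical factor, for all $V$ and all small noise levels at once. If $\frac1n\sum_i|\e_i^n|^q\le\sigma^q$, the bound is of order
$$\Big(\frac{\Lambda\sigma^q}{c}\Big)^{1/(q+1)}+\frac{\Lambda\log n}{cn}.$$

\emph{Limits} (Theorem \ref{theo:imp}). In the full model of \cite{DF}, no consistent estimator can do without $\Lambda$ or without $c$, and none recovers the length. So neither the independence nor the shape condition can be omitted from the first result.

\subsection{Related work}

Most of the literature on filament and manifold estimation assumes a positive reach. Genovese et al.\ \cite{GPVW1} treat curves under bounded noise. In \cite{GPVW2}, they consider known Gaussian noise, and also noiseless points mixed with uniform clutter. Aamari and Levrard \cite{AL18,AL19} obtain rates under small bounded noise or clutter. Aaron, Cholaquidis and Cuevas \cite{ACC} estimate the Minkowski content from a sample in a tube thinner than the reach. The abstract \cite{talk} announces a sequel to \cite{DF}, with a rate and convergence of the length, for injective curves with positive reach and i.i.d.\ errors with two moments. Without a reach condition, Warren et al.\ \cite{War} recover an injective curve by penalized principal curves, in an iterated limit where the penalty vanishes last.

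A second line of work is deconvolution with an unknown error distribution. On the real line, Delaigle and Hall \cite{DH} combine symmetry of the errors with an indecomposability assumption on the signal. Gassiat, Le Corff and Leh\'ericy \cite{GLL} prove identifiability up to translation when the error consists of two independent blocks of coordinates. In that model, Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL} estimate the support, for signals in a prescribed class. These are the closest results to Theorem \ref{theo:main} for noise that does not vanish. They do not need any of the errors to be small. On the other hand, an error that is 0 with probability $\pi\in(0,1)$, and has a density otherwise, never has independent blocks.

For arbitrary errors, the distance to a measure of Chazal, Cohen-Steiner and M\'erigot \cite{CCM} gives Hausdorff bounds once its parameters are tuned to the noise level. Buchet et al.\ \cite{BDWW} remove the tuning under two-sided uniformity conditions on the sample, and point out the ambiguity of scale that arises otherwise. Theorem \ref{theo:rate} also counts neighbors. It selects the scale in the spirit of Lepski \cite{Lep}, using only a lower bound on the design.

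\subsection{Extension of the principal curve criterion}

Following K\'egl et al.\ \cite{KKLZ} and \cite{DF}, a generalized empirical principal curve $\hat f_{n,L}$ is an $L$-Lipschitz minimizer of
$$\Delta_n(f)=\frac1n\sum_{i=1}^nV\big(d(X_i^n,\Im f)\big)$$
among curves of length at most $L$. The value of $\Delta_n$ at the true curve depends on the unknown noise, which makes $L$ hard to select.

We ask instead how well the empirical distribution is approximated by a convolution $\alpha*\beta$, where $\alpha$ is carried by the candidate curve and $\beta$ is at least as concentrated as $\alpha$. At the true curve, this criterion is eventually bounded by the sampling error, whose order is known. We can therefore take the shortest curve that fits.

Minimizing a lower semi-continuous functional over a confidence neighborhood is an idea of Donoho \cite{Don}. The work here is to show that no shorter curve can explain the data by attributing part of $\Gamma$ to the noise.

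\subsection{Organization of the paper}

Section \ref{sec:not} contains the notation and assumptions, and Section \ref{sec:res} the results. The factorization theorem is established in Section \ref{sec:fact}. Sections \ref{sec:main}--\ref{sec:imp} prove the three theorems. Examples and measurability are dealt with in the Appendix.

\section{Definitions and notation}\label{sec:not}

\subsection{Notation}

We write $B(x,r)$ for the closed Euclidean ball, $d_H$ for the Hausdorff distance, $\H$ for the one-dimensional Hausdorff measure, $\L(f)$ for the length of a curve, and $\lambda$ for the Lebesgue measure on $[0,1]$.

A \emph{continuum} is a nonempty compact connected set. We use the theorems of Blaschke and Go\l\k{a}b \cite[Theorems 3.16 and 3.18]{Falc}: continua $K_n$ lying in a bounded set converge for $d_H$, along a subsequence, to a continuum $K$, and $\H(K)\le\liminf\H(K_n)$ along that subsequence.

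If $K'$ is a nonempty compact subset of a continuum $K$, the 1-Lipschitz function $d(\cdot,K')$ maps $K\setminus K'$ onto $(0,d_H(K,K')]$. Thus $\H(K\setminus K')\ge d_H(K,K')$. In particular, $\operatorname{diam}K\le\H(K)$, and
\begin{equation}\label{eq:rigid}
\H(K)\le\H(K')<\infty\quad\Longrightarrow\quad K=K'.
\end{equation}

For a finite measure $m$, $\|m\|$ is its total variation norm, $m^a$ its atomic part, and $m^c=m-m^a$. It is \emph{diffuse} if $m^a=0$. A probability measure is \emph{indecomposable} if, whenever it is the convolution of two probability measures, one of them is a Dirac mass.

Fix a dense sequence $(h_j)_{j\ge1}$ in the unit ball of $C_0(\R^d)$, and set
$$\D(m,m')=\sum_{j\ge1}2^{-j}|m(h_j)-m'(h_j)|.$$
This metrizes vague convergence on the compact set of subprobability measures.

For $p\in(0,1)$ and a probability measure $m$, let $\rho_p(m)\ge0$ be the smallest radius of a closed ball of mass at least $p$. It is attained, since the centers of a minimizing sequence of balls stay bounded.

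\subsection{Description of the model}

In Model \eqref{eq:mod}, $g$ is Lipschitz, $\Gamma=\Im g$, and $U_1^n,\dots,U_n^n$ are independent with values in $[0,1]$. Let $\mu_n$ be the average of their distributions, $\nu_n=\mu_n\circ g^{-1}$, and $P_n=\frac1n\sum_i\delta_{X_i^n}$.

A \emph{distortion} is a nondecreasing function $V:\R_+\to\R_+$ that is continuous at 0 and vanishes exactly at 0. The corresponding noise level is
$$s_n=\frac1n\sum_{i=1}^nV(|\e_i^n|).$$

We say that $g$ is \emph{curved} if $\lambda\{t:g'(t)\in\ell\}=0$ for every line $\ell$ through the origin. An \emph{unrepeated part} of $\Gamma$ is a Borel set $J\subset\Gamma$ such that
$$\H(J)>0,\qquad \H(\Gamma\cap(J+u))=0\quad\text{for all }u\ne0.$$

The following assumptions are in force only where stated.
\begin{itemize}[leftmargin=1.3cm]
\item[(I)] For each $n$, the $\e_i^n$ are i.i.d.\ with distribution $\eta_n$, and independent of $(U_i^n)_i$.
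\item[(S$_p$)] \emph{Small noise.} We have $\eta_n\to\delta_0$. Every limit point $\mu$ of $(\mu_n)$ has support $[0,1]$, and $\mu\circ g^{-1}$ is indecomposable, with no atom of mass $\ge p$.
\item[(P$_p$)] \emph{Partly small noise.} The curve $g$ is curved and $\Gamma$ has an unrepeated part. Every limit point of $(\mu_n)$ is equivalent to $\lambda$. Every vague limit point $\eta$ of $(\eta_n)$ satisfies
\begin{equation}\label{eq:noise}
\eta\{0\}>p>1-\|\eta\|+\sum_{u\ne0}\eta\{u\}.
\end{equation}
\end{itemize}

The next lemma, proved in Section \ref{app:ex}, provides examples.

\begin{lem}\label{lem:ex}
Let $g$ have constant positive speed, and let $\mu$ have support $[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\Gamma$ lies in the boundary of a strictly convex planar body, or in an irreducible algebraic curve other than a line. Then $g$ is curved, and $\Gamma$ itself is an unrepeated part.
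\item The measure $\mu\circ g^{-1}$ is indecomposable if some nonempty relatively open subset of $\Gamma$ meets each $\Gamma+u$, $u\neq0$, in a countable set. This includes the curves in (i).
\item It is also indecomposable if $\Gamma$ is a finite union of segments, two of which are each parallel to none of the others.
\end{enumerate}
\end{lem}

Case (i) covers the image of any polynomial or trigonometric polynomial map, unless it lies in a line. Crossings and cusps are allowed.

\section{Main results}\label{sec:res}

Fix $p\in(0,1)$, the default being $p=1/2$. A \emph{candidate} is a triple $(K,\alpha,\beta)$, where $K$ is a continuum with $\H(K)<\infty$, and $\alpha,\beta$ are probability measures such that
\begin{equation}\label{eq:cand}
\alpha(K)=1,\qquad \rho_p(\beta)\le\rho_p(\alpha),\qquad \beta\big(B(0,\rho_p(\beta))\big)\ge p.
\end{equation}
The last condition centers the noise. A candidate \emph{fits} if
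$$\D(\alpha*\beta,P_n)<n^{-1/3}.$$
For instance, a polygonal line through the data fits, with $\alpha=P_n$ and $\beta=\delta_0$.

Let $(\hat K_n,\hat\alpha_n,\hat\beta_n)$ be a fitting candidate that minimizes $\H(K)$ up to $1/n$, and let $\hat L_n=\H(\hat K_n)$. A measurable choice is given in Section \ref{app:mes}. Like any continuum of finite length, $\hat K_n$ is the image of a rectifiable curve \cite{AO}.

\begin{theo}\label{theo:main}
Assume {\rm(I)}, and either {\rm(S$_p$)} or {\rm(P$_p$)}. Then, almost surely,
$$d_H(\hat K_n,\Gamma)\to0\qquad\text{and}\qquad\hat L_n\to\H(\Gamma).$$
\end{theo}

Under small noise, $\hat L_n$ also selects the length of the principal curves of \cite{DF}.

\begin{cor}\label{cor}
Assume {\rm(I)} and {\rm(S$_p$)}, and let $g$ have constant speed, with $\L(g)=\H(\Gamma)$. As in \cite{DF}, let $V$ be a strictly increasing, lower semi-continuous distortion such that $V(x+y)\le C(V(x)+V(y))$ for some constant $C$, and let $s_n\to0$ in probability. Then $\hat f_n=\hat f_{n,\hat L_n}$ satisfies, in probability,
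$$d_H(\Im\hat f_n,\Gamma)\to0,\qquad\L(\hat f_n)\to\L(g).$$
If $g$ is injective, the distance from $\hat f_n$ to $\{g,g(1-\cdot)\}$ in $W^{1,2}([0,1],\R^d)$ also tends to 0 in probability.
\end{cor}

We turn to arbitrary errors, with $c\in(0,1]$ and $\Lambda>0$ given. Put $h=\Lambda/(cn)$, and let $k$ be an integer in $[1,n/4]$. A point $x$ is \emph{$k$-dense} if $B(x,7jh)$ contains more than $j$ observations for every integer $j\in[k,n/4]$. A nonempty compact set is \emph{$k$-admissible} if all its points are $k$-dense and at most $k$ observations are farther than $kh$ from it.

Take the least $k$ for which some curve of length at most $\Lambda$ has a $k$-admissible image, and let $\tilde f_n$ be any such curve. If there is none, set $\tilde f_n=0$. For a distortion $V$, define
$$\psi_V(s)=\inf\{r>0:\ c\,rV(r)\ge\Lambda s\}.$$

\begin{theo}\label{theo:rate}
\begin{enumerate}[label=(\roman*)]
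\item Let $n\ge3$, let $g$ be $\Lambda$-Lipschitz, and let $\mu_n\ge c\lambda$. With probability at least $1-n^{-2}$, whatever the errors, and for every distortion $V$,
$$r_n:=\psi_V(s_n)+49\frac{\Lambda\log n}{cn}\le\frac{\Lambda}{4c}\quad\Longrightarrow\quad d_H(\Im\tilde f_n,\Gamma)\le8r_n.$$
\item Let $d\ge2$, let $n$ exceed a threshold depending only on $c$, and let $V$ and $s\ge0$ satisfy $\psi_V(s)\le\Lambda$. For every estimator $\hat\Gamma$, there are an injective curve with constant speed $\Lambda$, an i.i.d.\ design with distribution at least $c\lambda$, and errors with $s_n\le s$, such that
$$P\left(d_H(\hat\Gamma,\Gamma)\ge\max\Big\{\frac{\psi_V(s)}6,\frac{\Lambda\log n}{30cn}\Big\}\right)\ge\frac14.$$
\end{enumerate}
\end{theo}

In the last theorem, $d\ge2$, all curves have constant speed and satisfy $\L(g)=\H(\Gamma)$, and the pairs $(U_i^n,\e_i^n)$ are i.i.d.\ for each $n$. Consistency means convergence in probability in each model of the family, with no uniformity. A \emph{loop} is a simple closed plane curve whose image has a trigonometric polynomial parameterization. By Lemma \ref{lem:ex}, loops satisfy all our shape conditions.

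\begin{theo}\label{theo:imp}
Fix $\Lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item Allow all uniformly bounded errors that tend to 0 in probability. There is no consistent estimator
\begin{enumerate}[label=(\alph*)]
\item of $\Gamma$, for loops of unrestricted length and uniform design;
\item of $\Gamma$, for loops of length at most $\Lambda$ and a design density bounded below by an unknown positive constant;
\item of $\L(g)$, for loops of length at most $\Lambda$ and uniform design.
\end{enumerate}
\item These statements remain true under {\rm(I)}, if loops are replaced by connected finite unions of circles in (a) and (c), and by segments in (b).
\item Under {\rm(I)}, for circles with uniform design, no estimator of $\Gamma$ is consistent for all uniformly bounded errors such that $\eta_n$ converges to a distribution having exactly one atom, located at 0.
\end{enumerate}
\end{theo}

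We now comment on the scope of these results.

For $p=1/2$, Condition \eqref{eq:noise} holds as soon as
$$\lim_{r\downarrow0}\,\liminf_{n\to\infty}P(|\e_1^n|\le r)>\tfrac12.$$
The rest of the error distribution may have atoms, lie on other curves, or escape to infinity. In this generality, $1/2$ is optimal: the curve $g$ with noise $(\delta_0+\delta_u)/2$ and the curve $g+u$ with noise $(\delta_0+\delta_{-u})/2$ produce the same data.

If $\eta_n=\pi\eta_n'+(1-\pi)Q$, with $\eta_n'\to\delta_0$ and $Q$ diffuse and unknown, then \eqref{eq:noise} holds for every $p<\pi$. An arbitrarily small fraction of accurate observations is thus enough. Theorem \ref{theo:imp}(iii) shows that some lower bound on this fraction has to be supplied.

Theorem \ref{theo:main} comes with neither a rate nor an efficient algorithm. Its shape conditions cannot be omitted, by Theorem \ref{theo:imp}(ii), but we do not claim that they are the weakest possible. For example, they exclude a uniformly sampled segment.

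Theorem \ref{theo:rate} applies to every model considered in \cite{DF}. It implies consistency there, since $\psi_V(s)\to0$ as $s\to0$. It needs neither constant speed, nor $\L(g)=\H(\Gamma)$, nor a growth condition on $V$, and its constants do not depend on $d$. The same bound holds for a subset of the sample computable in $O(n^2(d+\log n))$ operations (Section \ref{sec:rate}).

A change of estimator is needed for this generality. Let $\Gamma$ consist of three circular arcs of length 1 that share an endpoint and are otherwise disjoint. A curve with image exactly $\Gamma$ has length at least 4, whereas a shorter curve covers $\Gamma$ by returning along a chord. Without noise, the length selected in \cite{DF} never exceeds that of this shorter curve, so that estimator does not converge to $\Gamma$.

\section{Tangent directions and factorization of measures}\label{sec:fact}

In this section, (S$_p$) or (P$_p$) holds, $\mu$ and $\eta$ are limit points of $(\mu_n)$ and $(\eta_n)$, and $\nu=\mu\circ g^{-1}$. For Borel sets $A$, the area formula \cite[3.2.3]{Fed} reads
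$$\int_{g^{-1}(A)}|g'(t)|\,dt=\int_A\operatorname{Card}(g^{-1}\{y\})\,d\H(y).$$
Under (P$_p$), we have $g'\ne0$ a.e., so $\nu$ is equivalent to the restriction of $\H$ to $\Gamma$, and in particular diffuse. Under either assumption, therefore,
\begin{equation}\label{eq:basic}
\supp\nu=\Gamma,\qquad\nu\text{ has no atom of mass}\ge p,\qquad\eta\{0\}>p,\qquad\|\eta\|>1-p.
\end{equation}

We first show that a convolution of two diffuse measures contains no part of $\nu$. A similar phenomenon is classical for measures on independent sets \cite[Chapter 5]{Rud}. Here it is due to the turning of the tangent.

\begin{lem}\label{lem:sing}
Under {\rm(P$_p$)}, if $\alpha$ and $\beta$ are finite diffuse measures, then $\alpha*\beta$ is singular with respect to every translate of $\nu$.
\end{lem}

\begin{proof}
By translating $\alpha$ and normalizing, it is enough to treat $\nu$ itself and probability measures $\alpha,\beta$. By Lusin's theorem, there is a set $S\subset(0,1)$ of full measure that is a countable union of compact sets, on each of which $g'$ exists, is nonzero, and is continuous. For $w\in\R^d$, let
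$$E_w=\{(s,t)\in S^2:\ g(s)-g(t)=w,\ g'(s)\text{ and }g'(t)\text{ are linearly independent}\}.$$
If $(s,t)\in E_w$, then
$$g(s+a)-g(t+b)-w=ag'(s)-bg'(t)+o(|a|+|b|)$$
is nonzero for small $(a,b)\ne(0,0)$. All points of $E_w$ are thus isolated, and $E_w$ is countable.

Let $\Gamma_1=g(S)\setminus\{g(t):(s,t)\in E_0\}$, so that $\nu(\Gamma_1)=1$. For $x=g(t)\in\Gamma_1$ with $t\in S$, the line $T(x)=\R g'(t)$ does not depend on the choice of $t$. The map $T$ is Borel, because the preimage of a closed set of lines is the intersection of $\Gamma_1$ with a $\sigma$-compact set. Moreover, for every $w$,
\begin{equation}\label{eq:count}
\{x:\ x\in\Gamma_1,\ x+w\in\Gamma_1,\ T(x)\ne T(x+w)\}\quad\text{is countable.}
\end{equation}

Put $m=\alpha*\beta$. Only countably many lines $\ell$ satisfy $m(T=\ell)>0$. Remove the corresponding sets $\{T=\ell\}$ from $\Gamma_1$, and call the result $\Gamma_2$. Since $g$ is curved, $\nu(\Gamma_2)=1$. It remains to prove that $m(\Gamma_2)=0$.

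Let $Y,Y'\sim\alpha$ and $Z,Z'\sim\beta$ be independent. Let $F$ be the event that the four points $Y+Z$, $Y+Z'$, $Y'+Z$, $Y'+Z'$ belong to $\Gamma_2$. The Cauchy--Schwarz inequality, applied first after conditioning on $(Z,Z')$ and then after conditioning on $Y$, gives
$$P(F)\ge P(Y+Z\in\Gamma_2,\ Y+Z'\in\Gamma_2)^2\ge m(\Gamma_2)^4.$$
Given $(Z,Z')$, the point $Y+Z$ has a diffuse distribution. So does $Y+Z'$ given $(Y,Y')$. By \eqref{eq:count}, almost surely on $F$,
$$T(Y+Z)=T(Y+Z')=T(Y'+Z').$$
But $Y+Z$ and $Y'+Z'$ are independent with distribution $m$, and $m(\Gamma_2\cap\{T=\ell\})=0$ for every $\ell$. Hence $P(F)=0$.
\end{proof}

We deduce that the curve cannot be divided between two convolution factors: one of them contains a full copy of it.

\begin{pro}\label{pro:fact}
Suppose that $\nu*\eta$ is the convolution of two subprobability measures. They can be named $\alpha$ and $\beta$ in such a way that, for some $v\in\R^d$:
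\begin{enumerate}[label=(\roman*)]
\item $\beta\{v\}>p$, and $\alpha$ has no atom of mass $\ge p$;
\item $\Gamma-v\subset\supp\alpha$;
\item if $\|\alpha\|=1$ and $\supp\alpha=\Gamma-v$, then $v$ is the only atom of $\beta$ of mass $\ge p$.
\end{enumerate}
\end{pro}

\begin{proof}
Under (S$_p$), we have $\nu*\eta=\nu$, so both factors are probability measures. By indecomposability, they are $\beta=\delta_v$ and $\alpha=\nu*\delta_{-v}$, and the claims follow from \eqref{eq:basic}.

Assume (P$_p$). Since $\nu*\eta$ is diffuse, one factor is diffuse. Call it $\alpha$. Let $G$ be the countable group generated by the atoms of $\beta$ and of $\eta$. Choose summable positive weights $(a_u)_{u\in G}$, and set $\bar\nu=\sum_{u\in G}a_u\,\nu*\delta_u$.

Denote by $\Pi m$ the part of a finite measure $m$ that is absolutely continuous with respect to $\bar\nu$. The map $\Pi$ is countably additive. It commutes with translations by $G$, since these preserve the null sets of $\bar\nu$. By Lemma \ref{lem:sing}, $\Pi(\alpha*\beta^c)=\Pi(\nu*\eta^c)=0$. Applying $\Pi$ to $\alpha*\beta=\nu*\eta$ therefore yields
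\begin{equation}\label{eq:proj}
(\Pi\alpha)*\beta^a=\nu*\eta^a.
\end{equation}

Let $J$ be an unrepeated part. Then $\nu(J)>0$ and $\nu(J+u)=0$ for $u\ne0$. The sets $J+u$, $u\in G$, are thus pairwise disjoint up to $\bar\nu$-null sets, and
$$\gamma=\frac1{\nu(J)}\sum_{u\in G}(\Pi\alpha)(J+u)\,\delta_u$$
is a finite positive measure. Evaluating \eqref{eq:proj} on each set $J+w$, $w\in G$, gives
\begin{equation}\label{eq:atoms}
\gamma*\beta^a=\eta^a.
\end{equation}

Consider the signed measure $m=\Pi\alpha-\nu*\gamma$. By \eqref{eq:atoms} and \eqref{eq:proj},
$$m*\eta^a=\big((\Pi\alpha)*\beta^a-\nu*\eta^a\big)*\gamma=0.$$
Isolating the atom of $\eta$ at 0, we get $\eta\{0\}\|m\|\le\sum_{u\ne0}\eta\{u\}\|m\|$. By \eqref{eq:noise}, $m=0$. Hence
\begin{equation}\label{eq:copy}
\alpha\ge\Pi\alpha=\nu*\gamma,\qquad\|\gamma\|\le1.
\end{equation}
Now \eqref{eq:atoms} gives $\sum_u\gamma\{-u\}\beta\{u\}=\eta\{0\}>p$. So there is $v\in G$ with $\gamma\{-v\}>0$ and $\beta\{v\}>p$. Together with \eqref{eq:copy}, this proves (i) and (ii).

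For (iii), note that $\beta\{v\}\,\alpha*\delta_v\le\nu*\eta$. The right-hand side vanishes on $\H$-null sets, as every translate of $\nu$ does. Since $\alpha*\delta_v$ is carried by $\Gamma$, it is absolutely continuous with respect to $\nu$. Thus $\alpha=\Pi\alpha=\nu*\gamma$, and $\|\gamma\|=1$. Each atom $u$ of $\gamma$ satisfies $\Gamma+u\subset\Gamma-v$, which forces $u=-v$ because $\Gamma$ is bounded. Therefore $\gamma=\delta_{-v}$ and $\beta^a=\eta^a*\delta_v$. We conclude by \eqref{eq:noise}.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{sec:main}

Both steps use the following continuity properties.

\begin{lem}\label{lem:vague}
Let probability measures $m_n$ converge vaguely to $m$, with $\|m\|>1-p$.
\begin{enumerate}[label=(\roman*)]
\item If $m$ has an atom of mass $>p$, then $\rho_p(m_n)\to0$.
\item If $m_n(B(y_n,t_n))\ge p$ and $t_n\to0$, then $(y_n)$ is bounded, and $m\{y\}\ge p$ for each of its limit points $y$.
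\item If probability measures $\alpha_n$, carried by a fixed ball, converge to $\alpha$, then $\alpha_n*m_n\to\alpha*m$ vaguely.
\end{enumerate}
\end{lem}

\begin{proof}
Recall that $m(O)\le\liminf m_n(O)$ for open $O$, and $m(A)\ge\limsup m_n(A)$ for compact $A$. The first inequality gives (i).

If $|y_n|\to\infty$ along a subsequence, it also gives $m(O)\le1-p$ for all bounded open $O$, which contradicts $\|m\|>1-p$. If $y_n\to y$ along a subsequence, the second inequality gives $m(B(y,r))\ge p$ for all $r>0$. This proves (ii).

For $\phi\in C_0(\R^d)$, the functions $\int\phi(x+\cdot)\,d\alpha_n(x)$ are equicontinuous, vanish at infinity uniformly in $n$, and converge pointwise. They thus converge uniformly, and (iii) follows.
\end{proof}

\subsection{Step 1}

We show that the selected length is not too large.

\begin{lem}\label{lem:emp}
Almost surely, $\D(P_n,\nu_n*\eta_n)<n^{-1/3}$ for all large $n$.
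\end{lem}

\begin{proof}
By (I), $P_n(h_j)$ has mean $(\nu_n*\eta_n)(h_j)$ and variance at most $1/n$. The expected distance is therefore at most $n^{-1/2}$. Changing one observation changes the distance by at most $2/n$. By the bounded differences inequality,
$$P\big(\D(P_n,\nu_n*\eta_n)\ge n^{-1/3}\big)\le\exp\big(-n(n^{-1/3}-n^{-1/2})^2/2\big),$$
which is summable.
\end{proof}

From now on, we fix an outcome for which this conclusion holds. The rest of the proof is deterministic.

\begin{lem}\label{lem:upper}
For all large $n$, $\hat L_n\le\H(\Gamma)+1/n$.
\end{lem}

\begin{proof}
We claim that $\rho_p(\eta_n)\le\rho_p(\nu_n)$ for large $n$. Otherwise, take a subsequence along which this fails, $\eta_n\to\eta$, and $\mu_n\to\mu$. By Lemma \ref{lem:vague}(i), $\rho_p(\eta_n)\to0$, and so $\rho_p(\nu_n)\to0$. By Lemma \ref{lem:vague}(ii), $\nu=\mu\circ g^{-1}$ has an atom of mass $\ge p$, contrary to \eqref{eq:basic}.

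Let $z_n$ be the center of a ball attaining $\rho_p(\eta_n)$. For large $n$, the triple $(\Gamma+z_n,\nu_n*\delta_{z_n},\eta_n*\delta_{-z_n})$ satisfies \eqref{eq:cand}, and it fits by Lemma \ref{lem:emp}.
\end{proof}

\subsection{Step 2}

It is enough to show that every subsequence has a further subsequence along which both conclusions hold.

Pick $y_n\in\hat K_n$, and set
$$K_n=\hat K_n-y_n,\qquad\alpha_n=\hat\alpha_n*\delta_{-y_n},\qquad\beta_n=\hat\beta_n*\delta_{y_n}.$$
By \eqref{eq:cand},
\begin{equation}\label{eq:center}
\rho_p(\beta_n)\le\rho_p(\alpha_n),\qquad\beta_n\big(B(y_n,\rho_p(\beta_n))\big)\ge p.
\end{equation}
The sets $K_n$ contain 0, and their diameters are bounded by Lemma \ref{lem:upper}. After extraction, $K_n\to K$ for $d_H$, $\alpha_n\to\alpha$ and $\mu_n\to\mu$ weakly, and $\beta_n\to\beta$ and $\eta_n\to\eta$ vaguely. Here $\alpha$ is a probability measure carried by the continuum $K$, and
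\begin{equation}\label{eq:chain}
\H(K)\le\liminf\hat L_n\le\limsup\hat L_n\le\H(\Gamma).
\end{equation}
Since $\D(\alpha_n*\beta_n,\nu_n*\eta_n)<2n^{-1/3}$ for large $n$, Lemma \ref{lem:vague}(iii), whose proof does not use the mass of the limit, gives $\alpha*\beta=\nu*\eta$. In particular, $\|\beta\|=\|\eta\|>1-p$.

We first determine the roles of the two factors. By Proposition \ref{pro:fact}(i), one of them has an atom of mass $>p$. Whichever it is, Lemma \ref{lem:vague}(i) and \eqref{eq:center} imply $\rho_p(\beta_n)\to0$. By Lemma \ref{lem:vague}(ii), after another extraction, $y_n\to y$ with $\beta\{y\}\ge p$. So $\beta$ is not the factor without such atoms, and our names agree with those of the proposition.

Next, Proposition \ref{pro:fact}(ii) gives $\Gamma-v\subset\supp\alpha\subset K$. By \eqref{eq:chain} and \eqref{eq:rigid}, these three sets are equal, and $\hat L_n\to\H(\Gamma)$.

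Finally, Proposition \ref{pro:fact}(iii) gives $y=v$. Thus $\hat K_n=K_n+y_n$ converges to $K+v=\Gamma$. \qed

\subsection{Proof of Corollary \ref{cor}}

By passing to subsequences, we may assume that $s_n\to0$ almost surely and that $\mu_n\to\mu$. Fix an outcome for which $s_n\to0$, $P_n\to\nu$, and $\hat L_n\to L:=\L(g)$.

Every point of $\Gamma$ is within $|L-\hat L_n|$ of the initial portion of $g$ of length $\min(L,\hat L_n)$. Comparing $\hat f_n$ with this portion gives
$$\Delta_n(\hat f_n)\le Cs_n+CV(|L-\hat L_n|)\to0.$$
Let $x\in\Gamma$ and $r>0$. If $d(x,\Im\hat f_n)\ge2r$, then $\Delta_n(\hat f_n)\ge V(r)P_n(B(x,r))$. Since $\liminf P_n(B(x,r))>0$, this happens only finitely often. Thus $d(x,\Im\hat f_n)\to0$.

By the Arzel\`a--Ascoli theorem, every subsequence of $(\hat f_n)$ has a further subsequence converging uniformly to an $L$-Lipschitz curve $\varphi$ with $\Gamma\subset\Im\varphi$. Along it,
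$$L=\H(\Gamma)\le\H(\Im\varphi)\le\L(\varphi)\le\liminf\L(\hat f_n)\le\limsup\L(\hat f_n)\le L.$$
By \eqref{eq:rigid}, $\Im\varphi=\Gamma$, and the first two claims follow.

Suppose that $g$ is injective. Then $u=g^{-1}\circ\varphi$ maps $[0,1]$ continuously onto itself, and for $s<t$,
$$L|u(t)-u(s)|\le\H(\varphi([s,t]))\le L(t-s).$$
A 1-Lipschitz surjection of $[0,1]$ is either $t\mapsto t$ or $t\mapsto1-t$. Lastly, $\hat f_n'\to\varphi'$ weakly in $L^2$, and $\|\hat f_n'\|_2\le\hat L_n\to\|\varphi'\|_2$. The convergence is therefore strong. \qed

\section{Proof of Theorem \ref{theo:rate}}\label{sec:rate}

\subsection{Step 1: upper bound}

\begin{lem}\label{lem:cells}
With probability at least $1-n^{-2}$, for all $x\in\Gamma$ and all integers $j\in[48\log n,n/4]$, more than $2j$ of the points $g(U_i^n)$ lie in $B(x,5jh)$.
\end{lem}

\begin{proof}
If $5j\ge cn$, the ball contains $\Gamma$ and there is nothing to prove. We thus consider $5j<cn$, and may assume $cn>240\log n$.

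Split $[0,1]$ into $M=\lfloor cn/(24\log n)\rfloor$ equal cells, so that $cn/(48\log n)\le M\le n$. The number of design points in a cell is a sum of independent Bernoulli variables, with mean at least $cn/M$. By Chernoff's inequality, all cells contain more than $cn/(2M)$ points, except with probability at most $Me^{-cn/(8M)}\le n^{-2}$.

Let $x=g(t)$ and $u=jM/(cn)\ge1$. The parameters within $5u/M<1$ of $t$ form an interval, which $g$ maps into $B(x,5jh)$. This interval contains at least $\lfloor5u\rfloor$ cells if it reaches 0 or 1, and at least $10u-2$ cells otherwise. In both cases it contains at least $4u$ cells, hence more than $4u\cdot cn/(2M)=2j$ design points.
\end{proof}

Work on this event, and suppose $r_n\le\Lambda/(4c)$. The integer $k=\lfloor r_n/h\rfloor$ satisfies $48\log n\le k\le n/4$ and $kh>\psi_V(s_n)$. The last inequality gives $kV(kh)\ge ns_n$. Consequently, at most $k$ errors have norm greater than $kh$.

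It follows that at most $k$ observations are farther than $kh$ from $\Gamma$. By Lemma \ref{lem:cells}, it also follows that
\begin{equation}\label{eq:dense}
B(x,6jh)\text{ contains more than $j$ observations, for all $x\in\Gamma$ and integers $j\in[k,n/4]$.}
\end{equation}
So $\Gamma$ is $k$-admissible. Admissibility persists when the index increases, so $\Im\tilde f_n$ is $k$-admissible too.

Let $K,K'$ be two $k$-admissible sets, and let $x\in K$. The ball $B(x,7kh)$ contains more than $k$ observations, one of which must be within $kh$ of $K'$. By symmetry, $d_H(K,K')\le8kh\le8r_n$. This proves (i).

For the computable variant, take the least $l$ such that all but at most $l$ observations are $l$-dense, and keep the $l$-dense ones. This set is $l$-admissible, and is found by sorting the pairwise distances. By \eqref{eq:dense}, every observation with error at most $kh$ is $k$-dense. Hence $l\le k$, and the same bound applies.

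\subsection{Step 2: lower bound}

Take the design distribution $c\lambda+(1-c)\delta_0$, and orthonormal vectors $e_1,e_2$. We give one construction for each term of the maximum.

\emph{Noise term.} Assume that $r=\psi_V(s)/3$ is positive. Let $g_\pm$ run at constant speed from 0 to $z=(\Lambda-r)e_1$, and then to $z\pm re_2$. The two images are at Hausdorff distance $r$.

The number of design points in $(1-r/\Lambda,1]$ has mean $ncr/\Lambda$. With probability at least $1/2$, it is at most twice this mean. On that event, let the errors move the corresponding observations to $z$. All other errors are 0. Since $2r<\psi_V(s)$,
$$s_n\le\frac{2cr}\Lambda V(r)\le\frac c\Lambda\,2rV(2r)<s.$$
On the event, $g_+$ and $g_-$ give the same data. For one of them, the estimation error is thus at least $r/2$ with probability at least $1/4$.

\emph{Sampling term.} Take zero errors and $M=\lceil4cn/\log n\rceil$. Consider $M$ consecutive intervals of width $w=\Lambda/(\sqrt2M)$ on $\R e_1$, starting at 0. For $\omega\in\{-1,1\}^M$, let $g_\omega$ run at constant speed along the graph that has, over the $j$-th interval, a tent with slopes $\pm1$ and height $\omega_jw/2$ in direction $e_2$. These curves are injective and have length $\Lambda$. Their images are pairwise at distance at least $w/2$.

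Let $N$ count the cells $((j-1)/M,j/M)$ that contain no design point. For large $n$,
$$E[N]=M(1-c/M)^n\ge Me^{-2cn/M}\ge Mn^{-1/2}\to\infty.$$
The events that two cells are empty are negatively correlated. So $\operatorname{Var}N\le E[N]$, and $P(N\ge1)\ge1/2$ for large $n$.

Changing $\omega_j$ in the first empty cell leaves the data unchanged. Averaging over $\omega$, we find a curve for which the error is at least $w/4$ with probability at least $1/4$. For large $n$, $M\le5cn/\log n$, so that $w/4\ge\Lambda\log n/(30cn)$. \qed

\section{Proof of Theorem \ref{theo:imp}}\label{sec:imp}

All cases follow from one diagonal argument. Let $\theta(g)$ be the target, either $\Im g$ or $\L(g)$, and let $U$ be uniform on $[0,1]$. In each case we construct curves $g,g_k$ and uniformly bounded vectors $\xi_k\to0$ in probability such that, for large $k$:
\begin{itemize}
\item $\theta(g_k)$ is at distance at least $3\zeta$ from $\theta(g)$, for a fixed $\zeta>0$;
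\item $g(U)+\xi_k$ is distributed as an observation in a model of the family that has curve $g_k$, and whose design and error distributions do not depend on $n$.
\end{itemize}

Suppose that an estimator is consistent. There are then increasing integers $n_k$ such that, in the $k$-th model and at sample size $n_k$, it is within $\zeta$ of $\theta(g_k)$ with probability at least $3/4$. Consider the model with curve $g$ whose $n$-th row consists of independent copies of $(U,\xi_k)$ when $n_k\le n<n_{k+1}$. It belongs to the family. At each size $n_k$, the estimator is at least $2\zeta$ away from $\theta(g)$ with probability at least $3/4$, a contradiction.

Below, $g$ is the unit circle unless stated otherwise, and $e$ is a unit vector of its plane. In cases (b) and (c), the lengths are bounded, and a common rescaling brings them below $\Lambda$.

\medskip
(i) Let $g_k$, $k\ge2$, be the loop with polar equation $R_k(\vartheta)$, observed without noise. It suffices that the observations be uniformly bounded and converge in distribution to $g(U)$, since a coupling then provides $\xi_k$. Put $b_k(\vartheta)=((1+\cos\vartheta)/2)^k$. This function has total variation 2 over a period, equals 1 at 0, and tends to 0 uniformly away from 0.

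For (a), take $R_k=1+k^{-1}\cos(k^2\vartheta)+b_k$. The arclength density $(R_k^2+R_k'^2)^{1/2}$ differs from $k|\sin(k^2\vartheta)|$ by at most $R_k+|b_k'|$, whose integral is bounded. Under the uniform design, the angle is thus asymptotically uniform, and the radius tends to 1 in probability. Yet $R_k(0)>2$, so that $d_H(\Im g_k,\Gamma)\ge1$.

For (b), take $R_k=1+b_k$, with the design that makes $\vartheta$ uniform. Its density is continuous and positive, the length is at most $4\pi+2$, and again $d_H(\Im g_k,\Gamma)\ge1$.

For (c), take $R_k=1+k^{-1}\cos(k\vartheta)$. Normalized arclength is invariant under the rotation by $2\pi/k$, and $R_k\to1$ uniformly. This gives the convergence in distribution, whereas
$$\L(g_k)\to\int_0^{2\pi}\sqrt{1+\sin^2\vartheta}\,d\vartheta>2\pi.$$

(ii) Let $\xi_k$ be independent of $U$, and uniform on a finite set $F_k\subset[0,1]e$ containing 0. Then $\Gamma+F_k$ is a union of distinct circles, each meeting $\Gamma$. Let $g_k$ go around $\Gamma$, making one excursion around each of the other circles. We have $\L(g_k)=\H(\Im g_k)$, and $g_k(U)$ is distributed as $g(U)+\xi_k$. Choose $F_k=\{je/k^2:0\le j<k\}\cup\{e\}$ for (a), and $F_k=\{0,e/k\}$ for (c).

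For (b), take $g(t)=te$ and $g_k(t)=2te$. Let $\xi_k$, independent of $U$, equal $e$ with probability $1/k$, and 0 otherwise. The corresponding design density for $g_k$ is at least $2/k$.

\medskip
(iii) Let $\xi_k$, independent of $U$, equal $e$ with probability $1/k$, and be uniform on $B(0,1/k)$ otherwise. Take $g_k=g+e$, with error $\xi_k-e$. The distribution of this error has exactly one atom, at 0. \qed

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ex}}\label{app:ex}

(i) Fix a line $\ell$ through 0, and let $t\in(0,1)$ satisfy $0\ne g'(t)\in\ell$. In the convex case, $g(t)+\ell$ is a supporting line, so $g(t)$ is one of two points. In the algebraic case, $g(t)$ is a singular point or has tangent direction $\ell$. There are finitely many such points, as the curve is irreducible and is not a line. Since $g'=0$ a.e.\ on the preimage of a finite set, and the speed is positive, $g$ is curved.

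Let $u\ne0$. A strictly convex planar body has at most two chords equal to the vector $u$. An irreducible algebraic curve that meets its translate by $u$ in an infinite set equals that translate. It then contains a progression $x+\mathbb Zu$, and so is a line. In both cases, $\Gamma\cap(\Gamma+u)$ is finite.

For (ii) and (iii), suppose that $\mu\circ g^{-1}=\alpha*\beta$. The supports $A$ and $B$ of the factors are compact, and $\Gamma=A+B$. Let $O$ be a nonempty relatively open subset of $\Gamma$. It is uncountable. The set $\{(a,b)\in A\times B:a+b\in O\}$ is therefore uncountable, and it is a countable union of relatively open rectangles. So there are nonempty sets $A_0\subset A$ and $B_0\subset B$, one of them uncountable, with $A_0+B_0\subset O$.

(ii) Apply this to the given open set, and say that $A_0$ is uncountable. For $b\in B_0$ and $b'\in B$, we have $A_0+b\subset O\cap(\Gamma+b-b')$. Hence $b'=b$, and $\beta$ is a Dirac mass.

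(iii) Let $I_1,I_2$ be the two segments. Take for $O$ the points of $I_1$ that lie on no other segment, and say that $A_0$ is uncountable. For each $b\in B$, the set $A_0+b\subset\Gamma$ is uncountable and lies on a line parallel to $I_1$. This line must contain $I_1$. Thus $B$ lies on a line parallel to $I_1$.

Repeat the argument with $I_2$. The uncountable set now lies on a line parallel to $I_2$, so it cannot be a subset of $B$, and is a subset of $A$. It follows that $B$ also lies on a line parallel to $I_2$, and is a single point. \qed

\subsection{A measurable choice of $\hat K_n$}\label{app:mes}

As $(K,\alpha,\beta)$ ranges over the candidates, the pairs $(\alpha*\beta,\H(K))$ form a subset of a separable metric space. Fix a sequence of candidates whose pairs are dense in this subset.

Fitting is defined by a strict inequality. For any data, the infimum of $\H(K)$ over the fitting members of the sequence therefore equals the infimum over all fitting candidates. Select the first fitting member that is within $1/n$ of this infimum. Its index is a Borel function of the observations.

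\end{document}
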